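# Honest and adaptive uncertainty quantification on regular level sets using the Vorob'ev deviation with a randomized sequential design

Claude

*Autonomous unpublished manuscript*

**Abstract** The Vorob'ev deviation measures the error of a Kriging estimate of a level set on average over a Gaussian process. We ask whether it bounds the error made on one deterministic function. We work in dimension $d\ge2$ with a Matérn model of smoothness $\nu>1$, fixed range and maximum likelihood variance. The function has unknown Hölder smoothness $\beta$, and its contour has no critical point and stays inside the domain. We give a randomized design that runs in stages. If $\beta>\max(1,\nu-\frac{d-1}2)$, then with probability tending to one the true error at the end of a stage is at most $K(d,\nu)$ times the deviation. If also $\beta<\nu+\frac{d-1}2$, the deviation attains the minimax rate $n^{-\beta/(d-1)}$. For $\nu\ge\frac{d+1}2$ this interval of exponents has length $d-1$, and no method is both honest and adaptive on a longer one. Deterministic procedures cannot be both on any interval, and under space-filling designs the error can exceed the deviation by a power of $n$.

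## 1 Introduction

Let $f$ be an expensive deterministic simulator on $D=[0,1]^d$, and suppose that $\Gamma_f=\{x\in D:f(x)\ge T\}$ must be recovered from $n$ evaluations. Chevalier, Ginsbourger, Bect and Molchanov [8] model $f$ by a Gaussian process (GP), estimate $\Gamma_f$ by the Vorob'ev expectation, and report the Vorob'ev deviation as the uncertainty. They prove consistency for a GP with known covariance and a deterministic space-filling design, and observe numerically that an adaptive design does better. Later work developed adaptive strategies for sets [1] and proved the consistency of several Stepwise Uncertainty Reduction (SUR) strategies [4, 19], again with $f$ drawn from the model.

In applications $f$ is fixed, its smoothness is unknown, and the variance of the model is fitted to the data. One would then like the deviation to be *honest*: a fixed multiple of it should bound the true error with high probability, uniformly over a class of functions. One would also like it to be *adaptive*: it should decrease at the best rate that the smoothness of $f$ allows.

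The closest results concern Kriging intervals for noise-free data. Karvonen et al. [11] show that, for $f$ in the reproducing kernel Hilbert space, maximum likelihood intervals are too narrow by a factor of at most $O(\sqrt n)$. They obtain similar bounds for some rougher functions on quasi-uniform designs, and leave open the existence of a meaningful class on which the width has the right order. Wang [21] shows that such intervals can indeed be unreliable. For noisy data, the coverage of inflated credible sets is studied in [20] and, for level sets, in [13]. In that setting, honest $L^2$ balls adapt only over a limited range of smoothness [6, 17].

Here we show that, for regular level sets and $d\ge2$, a suitable design makes the usual Vorob'ev deviation of a Matérn model honest and adaptive, with no factor growing with $n$. The design refines a dyadic partition, in the spirit of [2, 10, 18]. Its essential feature is that some evaluations fall at random places on the estimated contour, so that the likelihood registers the errors that matter for the set. The rate $n^{-\beta/(d-1)}$ is familiar from sequential boundary estimation [7, 12]. What is new, as far as we know, is that the uncertainty reported by the GP certifies this rate without knowledge of $\beta$.

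Section 2 gives the set-up and some properties of Kriging. Section 3 presents the design and the coverage result. Section 4 establishes the limits of all procedures, of deterministic procedures, and of space-filling designs.

## 2 The Vorob'ev expectation and deviation for a deterministic function

Throughout, $d\ge2$, $q=d-1$, and $\mu$ is the Lebesgue measure on $D$.

**Definition 1 (regular level sets).** For $\beta>1$ and $L\ge1$, let $\mathcal F(\beta,L)$ be the set of $f:\mathbb R^d\to\mathbb R$ whose contour $\Sigma=\{x\in D:f(x)=T\}$ is not empty and such that
$$\|f\|_{C^\beta}\le L,\qquad |f-T|+|\nabla f|\ge 1/L\ \text{ on }D,\qquad |f-T|\ge1/L\ \text{ on }\partial D .$$
Here $C^\beta$ is the Hölder space, with Lipschitz derivatives of order $\beta-1$ if $\beta$ is an integer.

The model is a centred GP with covariance $\sigma^2k$, where $k$ is a Matérn kernel with fixed smoothness $\nu>1$ and inverse range $\kappa>0$. Put $\tau=\nu+d/2$. We normalise $k$ so that its reproducing kernel Hilbert space $H$ has norm $\|g\|^2=\int(\kappa^2+|\omega|^2)^\tau|\hat g(\omega)|^2d\omega$.

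Let $X_n$ be the first $n$ design points. The simple Kriging mean $m_n$ is the interpolant of $f$ on $X_n$ with least norm. The Kriging standard deviation for $\sigma=1$ and the maximum likelihood variance are (see, e.g., [11])
$$s_n(x)=\sup\{g(x):\|g\|\le1,\ g=0\text{ on }X_n\},\qquad \hat\sigma_n^2=\|m_n\|^2/n. \tag{1}$$

**Definition 2 (Vorob'ev expectation and deviation [8, 15]).** The coverage function is $p_n=\Phi\big((m_n-T)/(\hat\sigma_ns_n)\big)$, read as $\mathbb 1_{m_n\ge T}$ where $\hat\sigma_ns_n=0$. The Vorob'ev expectation is $V_n=\{x\in D:p_n(x)\ge\alpha_n^*\}$, where $\alpha_n^*$ is the largest level such that $\mu(V_n)\ge\int p_n\,d\mu$. The Vorob'ev deviation and the true error are
$$\mathrm{Dev}_n=\int_{V_n}(1-p_n)\,d\mu+\int_{D\setminus V_n}p_n\,d\mu,\qquad \mathrm{Err}_n=\mu(V_n\Delta\Gamma_f).$$

We also use the median set $M_n=\{x\in D:m_n(x)\ge T\}$ and $U_n=\int\min(p_n,1-p_n)\,d\mu$.

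**Property 1.** If the observations are not all equal, then $\mu(V_n\Delta M_n)\le U_n$ and $U_n\le\mathrm{Dev}_n\le2U_n$.

*Proof.* We have $\hat\sigma_n>0$. The function $(m_n-T)/s_n$ is analytic on the connected set $\mathbb R^d\setminus X_n$ and unbounded, so its level surfaces are null sets. Hence $\mu(V_n)=\int p_n\,d\mu$. Since $V_n$ and $M_n$ are nested, $\mu(V_n\Delta M_n)=|\int(p_n-\mathbb 1_{M_n})\,d\mu|\le U_n$. Finally, $U_n\le\mathrm{Dev}_n\le U_n+\mu(V_n\Delta M_n)$. □

From now on, $A$ denotes positive constants that depend only on $(d,\nu)$. The positive constants $c,C$ may also depend on $(\kappa,\beta,L)$. All may change from line to line.

Let $r=\lceil\tau\rceil$. For a closed cube $Q\subset D$ of side $\ell=\ell_Q$, the *grid* of $Q$ consists of $(r+1)^d$ equispaced points, vertices included. Let $\Pi_Q$ be tensor polynomial interpolation on this grid. Let $|g|_Q$ be the Sobolev–Slobodeckij seminorm of order $\tau$ on $Q$, and let $[g]_Q=\sup_Q(|g|+\ell|\nabla g|)$. Fix a smooth $\phi$ with values in $[0,1]$, supported in the open unit ball and equal to $1$ on $B(0,1/2)$.

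**Property 2.** Let $\|f\|_{C^\beta}\le L$ with $1<\beta<\tau$, and let $g\in H$.

**(i)** We have $[g-\Pi_Qg]_Q\le A\ell^\nu|g|_Q$ and $[f-\Pi_Qf]_Q\le C\ell^\beta$. If $X_t$ contains the grid of $Q$, then
$$\sup_Qs_t\le A\ell^\nu,\qquad [m_t-f]_Q\le C\ell^\beta+A\ell^\nu|m_t|_Q. \tag{2}$$

**(ii)** For cubes with disjoint interiors and arbitrary times $t(Q)\le n$,
$$\sum_Q|g|_Q^2\le A\|g\|^2,\qquad \sum_Q|m_{t(Q)}|_Q^2\le A\log^2(2n)\,\|m_n\|^2. \tag{3}$$

**(iii)** For disjoint balls $B(x_i,w_i)$ with $w_i\le1$, we have $\|\sum_ia_i\phi((\cdot-x_i)/w_i)\|^2\le C\sum_ia_i^2w_i^{-2\nu}$. If $w\le1/\kappa$ and $B(x,w)\cap X_n=\emptyset$, then $s_n(x)\ge w^\nu/A$.

*Proof.* (i) The first bound follows by scaling from the Bramble–Hilbert lemma, which holds for fractional orders [9], and the embedding $H^\tau\subset C^1$. The second is Taylor's formula. Then (2) follows from (1) and $\Pi_Qm_t=\Pi_Qf$.

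(ii) The squared seminorm is superadditive, which gives the first bound. For the second we use the Rademacher–Menshov argument. The increments $m_t-m_{t-1}$ are orthogonal in $H$. Each $m_t$ is a sum of at most $1+\log_2n$ dyadic blocks of increments, and each increment lies in at most $1+\log_2n$ blocks. Apply the Cauchy–Schwarz inequality, and then the first bound to every block.

(iii) For $t=0$ and $t=r$, the squared $H^t$ norm of the sum is at most $C\sum a_i^2w_i^{d-2t}$. Interpolation of weighted $\ell^2$ spaces and of Sobolev spaces [5] gives the case $t=\tau$. For $w\le1/\kappa$, scaling the Fourier transform gives $\|\phi(\cdot/w)\|\le Aw^{-\nu}$, and (1) concludes. □

The function $f$ need not belong to $H$, and our design will be far from uniform. The next bound replaces the estimates of [16], which use a single separation distance.

**Property 3.** Let $f$ be as in Property 2, $n\ge2$, $h=2^{-j}$, $\gamma=2(\nu-\beta)$ and $\zeta>\max(\gamma,0)$. Let $N_k$ be the number of dyadic cubes of side $2^{-k}$ that meet $X_n$. For $x\in X_n$, let $\delta_x$ be the distance from $x$ to the rest of $X_n$. Then, with $C$ also depending on $\zeta$,
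$$\|m_n\|^2\le C\sum_{k=0}^j2^{k\gamma}N_k+Ch^{-\gamma}(n+Z),\qquad Z=\sum_{x\in X_n}(h/\delta_x)^\zeta. \tag{4}$$
In particular, $\|m_n\|^2\le Ch^{-\gamma}(n+Z)$ if $\beta<\nu$.

*Proof.* Expand $f$ in compactly supported wavelets of regularity greater than $\tau$, normalised in the supremum norm, with the scaling functions placed at level $0$. The expansion converges pointwise, and the coefficients of level $k$ are at most $C2^{-k\beta}$. The squared norm of a finite wavelet sum is at most $C$ times the sum of its squared coefficients, weighted by $2^{2k\nu}$ at level $k$ [14].

Let $k_x$ be the least integer $k\ge j$ with $2^{-k}\le\delta_x/2$. Keep a term of level $k$ if its support contains some $x\in X_n$ with $k\le k_x$. The resulting sum $g$ satisfies $|f(x)-g(x)|\le C2^{-k_x\beta}$ for $x\in X_n$, and
$$\|g\|^2\le C\sum_{k\le j}2^{k\gamma}N_k+C\sum_x\sum_{k=j}^{k_x}2^{k\gamma}.$$
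Correct $g$ at each $x$ by a bump of radius $2^{-k_x}$. This gives an interpolant, and by Property 2(iii) the correction has squared norm at most $C\sum_x2^{k_x\gamma}$. Finally,
$$\sum_{k=j}^{k_x}2^{k\gamma}\le Ch^{-\gamma}2^{(k_x-j)\zeta}\le Ch^{-\gamma}\big(1+(h/\delta_x)^\zeta\big).$$
This proves (4). The last claim follows from $N_k\le An$. □

## 3 Frequentist coverage of the Vorob'ev deviation

### 3.1 A randomized sequential design

For a dyadic cube $Q$, let $\omega_Q$ be the difference between the largest and smallest values of $f$ at its vertices, and let $G_Q=\omega_Q/\ell$. Call $Q$ *near* if $|f-T|\le\omega_Q$ at some vertex, and *far* otherwise. Below, $t$ is the current number of evaluations.

**Definition 3 (the design).** To *visit* $Q$, first evaluate $f$ at the points of its grid that are not yet in the design. Then, for each coordinate axis, draw independently and uniformly a segment that crosses $Q$ parallel to this axis. Evaluate $f$ at the first point of the segment where $|m_t-T|$ is minimal. These $d$ points are called *probes*.

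The design maintains a partition of $D$ into dyadic *cells*, and starts by visiting the single cell $D$. To *split* a cell is to replace it by its $2^d$ children and visit them. At stage $j=1,2,\dots$, put $h=2^{-j}$ and split cells one at a time, in a fixed order of priority, until no cell satisfies any of the following conditions:

- **(a)** $\ell>1/j$;
- **(b)** $Q$ is near and $\ell^{\nu+q}>G_Qh^{\nu+q}$;
- **(c)** $Q$ is far, $\ell>h$, and $|m_t-T|\le j\hat\sigma_ts_t$ somewhere in $Q$.

Let $n_j$ be the number of evaluations at the end of stage $j$.

Rule (b) balances the contributions to the deviation along the contour. Rule (c) refines elsewhere when $p_t$ is not close to $0$ or $1$. Neither $\beta$ nor $L$ is used. All probabilities in this section refer to the random segments only.

### 3.2 Coverage result

Put $\beta_-=\max(1,\nu-q/2)$ and $\beta_+=\nu+q/2$.

**Theorem 1.** *Let $d\ge2$ and $\nu>1$. There is a constant $K$, depending only on $(d,\nu)$, with the following property. For all $\beta>\beta_-$ and $L$, there are $C,\eta>0$ such that, for every $f\in\mathcal F(\beta,L)$ and every stage $j$ of the design of Definition 3, some event $\Omega_j$ of probability at least $1-C2^{-\eta j}$ satisfies:*

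**(i)** *On $\Omega_j$, we have $C^{-1}2^{jq}\le n_j\le C2^{jq}$ and*
$$\mathrm{Err}_{n_j}\le K\,\mathrm{Dev}_{n_j}.$$

**(ii)** *If moreover $\beta<\beta_+$, then*
$$\mathbb E\Big[\mathbb 1_{\Omega_j}\big(n_j^{\beta/(d-1)}\,\mathrm{Dev}_{n_j}\big)^2\Big]\le C.$$

The failure probabilities are summable. So (i) holds simultaneously for all $j\ge j_0$ with probability $1-O(2^{-\eta j_0})$, and therefore also at any stage beyond $j_0$ chosen from the data.

*Proof.* Set $b=\beta$ if $\beta<\nu$, and otherwise fix $b\in(\beta_-,\nu)$. Since $\|f\|_{C^b}\le C$, Properties 2 and 3 apply with exponent $b$, which we use until Step 8. Fix $\zeta\in(2(\nu-b),q)$ and put
$$\theta=b-\max(1,\nu/d).$$
Then $\theta>0$, because $\nu-q/2>\nu/d$ when $\nu>d$.

We may assume that $j$ is large, taking $\Omega_j=\emptyset$ otherwise. All $o(\cdot)$ terms are uniform in $f$ and in the outcome. Write
$$h=2^{-j},\qquad n=n_j,\qquad E=\|m_n\|^2,\qquad u=\hat\sigma_nh^\nu,\qquad \rho_Q=\min_Q|f-T|.$$

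*Step 1: geometry.* The gradients of the functions in $\mathcal F(\beta,L)$ are equicontinuous. By the implicit function theorem, $\Sigma$ is a $C^1$ hypersurface at distance at least $c$ from $\partial D$, and $\mu\{|f-T|\le t\}\le Ct$ for all $t>0$. The surface measure $\mathcal H$ satisfies $c\le\mathcal H(\Sigma)\le C$. There is also $\ell_0\ge c$ such that
$$w^q/A\le\mathcal H(\Sigma\cap B(y,w))\le Aw^q\qquad(y\in\Sigma,\ w\le\ell_0),$$
and such that cubes of side $\ell\le\ell_0$ have the following two properties.

- **(G1)** If $Q$ is near, then $c\le G_Q\le C$, and some partial derivative of $f$ has modulus at least $G_Q/(2d)$ throughout $Q$. Moreover, there is $y_Q\in\Sigma$ within distance $A\ell$ of $Q$ such that $|\nabla f|\le2G_Q$ on $B(y_Q,\ell)$.
- **(G2)** If $Q$ is far, then $\rho_Q\ge c\ell$ and its children are far.

Indeed, if $|f-T|\ge1/(2L)$ somewhere in a small cube, then $\rho_Q\ge1/(4L)$ and the cube and its children are far. Otherwise $|\nabla f|\ge1/(2L)$ on $Q$. As $\ell\to0$, we then have $G_Q=(1+o(1))\sum_i|\partial_if|$ within distance $O(\ell)$ of $Q$. This gives (G1), where $y_Q$ is found by moving from a vertex along the gradient. If $Q$ is far, then $f-T$ has the same sign at all vertices, and $f$ is within $o(\ell)$ of its multilinear interpolant. So $\rho_Q\ge(1-o(1))\omega_Q$, whereas each child has oscillation $(\frac12+o(1))\omega_Q$. This gives (G2).

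Comparing volumes, among the dyadic cubes of side $\ell\le\ell_0$,
$$\#\{Q\text{ near}\}\le C\ell^{-q},\qquad\#\{Q\text{ far}:\rho_Q\le\rho\}\le C\rho\,\ell^{-d}\quad(\rho>0). \tag{5}$$

By the rules and (G1), every cube visited by the end of stage $j$ has side at least $ch$. Hence the stage ends, only $O(j)$ side lengths occur, and $\log n\le Cj$.

Call the cells present at the end of the stage *leaves*, and let $\mathcal N$ be the family of near leaves. These cover $\Sigma$ by (G2), and have side at most $Ch$ because (b) fails. Almost surely every probe is a new point, so
$$n\ge|\mathcal N|\ge ch^{-q}. \tag{6}$$

The family $\mathcal N$ is not random. Indeed, by (G2), every ancestor of a near cube is near or has side greater than $1/j$. A cell of either kind is split by the end of stage $j$ exactly when it satisfies (a) or (b) for that stage, and these conditions depend only on $f$.

Finally, the design contains a corner of $D$ and a point where $|f-T|\le Ch$. One of the two values has modulus at least $1/(4L)$, so $E\ge c$.

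*Step 2: the cells that are split.* At most $Aj^d$ dyadic cubes have side greater than $1/j$. If a smaller cell $Q$ is split, the cause is (b) or (c). Put
$$\lambda(y)=h|\nabla f(y)|^{1/(\nu+q)},\qquad I=\int_\Sigma\lambda^{-q}\,d\mathcal H,$$
so that $ch^{-q}\le I\le Ch^{-q}$.

Suppose that the cause is (b). By (G1), $\ell\ge\lambda/2$ on the patch $\Sigma\cap B(y_Q,\ell)$, whose area is at least $\ell^q/A$. A point of $\Sigma$ lies in at most $A$ patches for each side length. The number of these cells is thus at most $A\int_\Sigma\sum_{\ell\ge\lambda/2}\ell^{-q}\,d\mathcal H\le AI$, the sum being over dyadic $\ell$.

Let $\mathcal R$ be the family of cells of side at most $1/j$ split because of (c). We have shown that
$$n\le A(j^d+I+|\mathcal R|). \tag{7}$$
If $Q\in\mathcal R$ is split at time $t$, then (c) and (2) give $\rho_Q\le C\ell^b+A\ell^\nu(|m_t|_Q+j\hat\sigma_t)$. The first term is at most $\rho_Q/2$ by (G2). Different cells are split at different times, and $\hat\sigma_t^2\le E/t$. Applying (3) for each side length and summing the harmonic series, we obtain
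$$\sum_{Q\in\mathcal R}\rho_Q^2\,\ell_Q^{-2\nu}\le Cj^3E. \tag{8}$$

*Step 3: close pairs.* We show that the sum $Z$ in (4) satisfies
$$\mathbb E[Z\,\mathbb 1_{n\le N}]\le CN\qquad(N\ge1). \tag{9}$$
All grid points lie on a deterministic lattice $\Lambda=h'\mathbb Z^d$ with $ch\le h'\le h$. To a probe with segment $S$, attach
$$Y=\Big(\frac h{\operatorname{dist}(S,\Lambda)}\Big)^\zeta+\sum_x\Big(\frac h{\operatorname{dist}(S,x)}\Big)^\zeta,$$
where $x$ ranges over the earlier probes within distance $h'$ of $S$. Two design points closer than $h'/2$ are either two probes, or a probe and its unique nearest lattice point. Hence $Z\le Cn+2\sum Y$, the sum being over probes.

Given the past, $S$ is determined by a uniform point in a $q$-dimensional face of the visited cube $Q$. Since $\zeta<q$,
$$\mathbb E[Y\mid\text{past}]\le C+C(h/\ell_Q)^q\,\#\{\text{earlier probes within distance }h'\text{ of }Q\}.$$
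A given point is within distance $h'$ of at most $A$ cubes of each side $\ell\ge ch$, and $\sum_\ell(h/\ell)^q\le C$. So these conditional expectations, summed over the first $N$ probes of stages $1,\dots,j$, total at most $CN$. This proves (9).

*Step 4: the number of evaluations.* Let $\Omega'=\{Z\le nh^{-\theta}\}$. Apply (9) and Markov's inequality to each of the $O(j)$ dyadic ranges of $n$. This gives $\mathbb P(\Omega')\ge1-Cjh^\theta$. The pathwise bounds below are all on $\Omega'$. By Property 3,
$$E\le Cnh^{2(b-\nu)-\theta}. \tag{10}$$

Let $n'=n/j^2$, and consider the cells of $\mathcal R$ with a given side $\ell>h$. If $\ell^{-d}\le n'$, there are at most $n'$ of them. Otherwise, use (5) for those with $\rho_Q\le n'\ell^d$, and (8) and (10) for the rest. Their number is at most
$$Cn'+Cj^3nh^{-\theta}\Big(\frac{h^{b-\nu}\ell^{\nu-d}}{n'}\Big)^2.$$
The bracket is monotone in $\ell\in[h,n'^{-1/d}]$. By (6), its values at the two ends are at most $Cj^2h^{b-1}$ and $Cj^{2\nu/d}h^{b-\nu/d}$. It is therefore at most $Cj^Ch^\theta$.

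Summing over $\ell$ gives $|\mathcal R|\le Cn/j+Cj^Cnh^\theta=o(n)$. Together with (7), (10) and $E\ge c$, this yields
$$n\le AI,\qquad ch^{\nu+q/2}\le u\le Ch^{1+\theta/2}. \tag{11}$$

*Step 5: reduction to the near leaves.* Choose $C_1\ge1$ such that all near leaves, and all leaves within distance $\max_\Sigma\lambda$ of $\Sigma$, have side at most $C_1h$. This is possible by (G2). Call a leaf of side at most $C_1h$ *bad* if $h^{\nu-1}|m_n|_Q>1/j$, and *good* otherwise.

By (3) and (11), there are at most $Aj^2n(u/h)^2=o(I)$ bad leaves. Their total volume is at most $Cj^2u^2/h=o(u)$. On good leaves, (2) gives
$$|m_n-f|=o(h),\qquad|\nabla m_n-\nabla f|=o(1),\qquad\hat\sigma_ns_n\le Cu. \tag{12}$$

On a far leaf that is not bad, $|m_n-T|>j\hat\sigma_ns_n$ everywhere. For $\ell>h$ this holds because (c) fails. For $\ell\le h$ it follows from (G2), (11) and (12). On such a leaf, $m_n-T$ and $f-T$ do not vanish and agree at the vertices, so no point is misclassified by $M_n$. Moreover, $\min(p_n,1-p_n)\le\Phi(-j)=o(u)$ there.

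Thus the leaves other than the good near ones contribute $o(u)$ in total, both to $U_n$ and to $\mu(M_n\Delta\Gamma_f)$.

*Step 6: the order of the deviation.* Let $v=\hat\sigma_nh^{\nu+q}I$, so that $cu\le v\le Cu$. We claim that
$$v/A\le U_n\le Cu. \tag{13}$$
On a good near leaf, one partial derivative of $m_n$ has modulus at least $c$, by (G1) and (12). Integrating $\Phi(-|m_n-T|/(Cu))$ along that axis shows that the leaf contributes at most $Ch^qu$. Since $|\mathcal N|\le Ch^{-q}$, the upper bound follows.

For the lower bound, take a maximal family of disjoint balls $B(y,a\lambda(y))$ centred on $\Sigma$, where $a\le1$. The function $\lambda$ varies by a factor $1+o(1)$ over distances $O(h)$, so the balls of triple radius cover $\Sigma$. Hence there are at least $I/(Aa^q)$ balls. By (11), we can choose $a$ depending only on $(d,\nu)$ so that there are at least $n+2I$. A bad leaf meets at most $C$ balls. So at least $I$ balls contain no design point and meet only good leaves.

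Consider such a ball, with centre $y$ and radius $w=a\lambda(y)$, and put $g=|\nabla f(y)|$. On this ball, (12) gives
$$m_n(x)-T=\nabla f(y)\cdot(x-y)+o(h),\qquad|\nabla m_n|\le2g.$$
On $B(y,w/2)$, Property 2(iii) gives $s_n\ge w^\nu/A$. Every line parallel to $\nabla f(y)$ and within distance $w/4$ of $y$ contains a zero of $m_n-T$ in $B(y,w/3)$. Around this zero, $|m_n-T|\le\hat\sigma_ns_n$ on an interval of length $\hat\sigma_nw^\nu/(Ag)$, which is $o(h)$. The ball therefore contributes to $U_n$ at least
$$\Phi(-1)\,\hat\sigma_nw^{\nu+q}/(Ag)\ge\hat\sigma_nh^{\nu+q}/A.$$
Summing over the balls proves (13).

*Step 7: the probes control the error.* For each $Q\in\mathcal N$, fix an axis as in (G1) and let $e_Q=f-\Pi_Qf$. On a segment $S$ crossing $Q$ along this axis, $f$ is strictly monotone, so $|f-T|$ has a unique minimiser $y^*$. Put $W_Q(S)=\ell^{-\nu}|e_Q(y^*)|$, and let $W_Q$ be its value on the segment drawn when $Q$ was visited.

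The segments of all dyadic cubes can be drawn in advance, and $\mathcal N$ is not random. The $W_Q$ are thus independent, with values in $[0,\bar W]$ for $\bar W=Ch^{b-\nu}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{-W_Q/\bar W}\le e^{-\mathbb EW_Q/(2\bar W)}$. By Markov's inequality, the event $\Omega''$ on which
$$\sum_{Q\in\mathcal N}\mathbb EW_Q\le2\sum_{Q\in\mathcal N}W_Q+2j\bar W \tag{14}$$
has probability at least $1-e^{-j}$. We set $\Omega_j=\Omega'\cap\Omega''$.

We first bound the error by the means $\mathbb EW_Q$. Let $Q\in\mathcal N$ be good, and orient $S$ so that $f$ increases. Then $m_n$ increases along $S$ with slope at least $G_Q/(4d)$. If $x>y^*$ is misclassified, then $m_n(x)<T\le f(y^*)$. If $x<y^*$ is misclassified, then $m_n(x)\ge T\ge f(y^*)$. In both cases,
$$|x-y^*|\le4d\,|m_n(y^*)-f(y^*)|/G_Q\le A\ell^\nu\big(W_Q(S)+|m_n|_Q\big)/G_Q.$$
Integrating over $S$, and using that (b) fails for $Q$, we get
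$$\mu\big(Q\cap(M_n\Delta\Gamma_f)\big)\le Ah^{\nu+q}\big(\mathbb EW_Q+|m_n|_Q\big). \tag{15}$$

We next bound the observed $W_Q$ by the fitted variance. Take any $Q\in\mathcal N$, and let $y$ be the probe on its segment, chosen using $m_t$ with $t=t(Q)$. Monotonicity gives $|f(y)-T|=|f(y^*)-T|+|f(y)-f(y^*)|$. Since $|m_t(y)-T|\le|m_t(y^*)-T|$, it follows that
$$c|y-y^*|\le|m_t-f|(y)+|m_t-f|(y^*)\le|e_Q(y)|+|e_Q(y^*)|+A\ell^\nu|m_t|_Q.$$
Insert this in $|e_Q(y^*)|\le|e_Q(y)|+Ch^{b-1}|y-y^*|$, which holds by Property 2(i). For large $j$ we obtain
$$|e_Q(y^*)|\le2|e_Q(y)|+Ch^{b-1}\ell^\nu|m_t|_Q.$$
As $y$ is a design point, $e_Q(y)=(m_n-\Pi_Qm_n)(y)$. Therefore $W_Q\le A|m_n|_Q+Ch^{b-1}|m_{t(Q)}|_Q$. The Cauchy–Schwarz inequality, (3) and (6) now give
$$\sum_{Q\in\mathcal N}\big(W_Q+|m_n|_Q\big)\le(A+Cjh^{b-1})\sqrt{nE}\le An\hat\sigma_n. \tag{16}$$

Combining Step 5 with (14), (15) and (16),
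$$\mu(M_n\Delta\Gamma_f)\le Ah^{\nu+q}n\hat\sigma_n+Cjh^{b+q}+o(u).$$
By (11), the first term is at most $Av$. The second is $o(u)$, by (11) and $b>\nu-q/2$. So $\mu(M_n\Delta\Gamma_f)\le Av\le AU_n$ by (13). Property 1, (6) and (11) complete the proof of (i).

*Step 8: the rate.* Let $\beta<\beta_+$ and $\gamma=2(\nu-\beta)$. We claim that
$$E\le Ch^{-\gamma}(n+Z). \tag{17}$$
For $\beta<\nu$ this is Property 3. Suppose that $\beta\ge\nu$, so that $-q<\gamma\le0$.

A design point either lies in a visited cube of side $2^{-k}$, or is one of the at most $A$ points added when some larger cube was visited. Hence $N_k$ is at most $A$ times one plus the number of split cells of side greater than $2^{-k}$.

Put $z=1+3/(\beta-1)$. At most $Aj^{zd}$ of these cells have side greater than $j^{-z}$. Among the others, at most $C2^{kq}$ are near, by (5). The rest belong to $\mathcal R$ and, by (G2), satisfy
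$$2^{k\gamma}\le\ell^{-\gamma}=\ell^{2\beta-2}\ell^{2-2\nu}\le Cj^{-6}\rho_Q^2\ell^{-2\nu}.$$
By (8), $2^{k\gamma}N_k\le Cj^{zd}+C2^{k(q+\gamma)}+Cj^{-3}E$. Since $q+\gamma>0$, inequality (4) becomes
$$E\le Ch^{-q-\gamma}+Cj^{-2}E+Ch^{-\gamma}(n+Z).$$
With (6), this proves (17).

Property 1, (13) and (17) give $\mathrm{Dev}_n^2\le Ch^{2\nu}E/n\le Ch^{2\beta}(1+Z/n)$. On $\Omega_j$ we have $ch^{-q}\le n\le Ch^{-q}$, so (ii) follows from (9). □

*Remark.* Another strategy, such as SUR, can share the budget. At the start of stage $j$, allow extra points of $2^{-j}\mathbb Z^d\cap D$, chosen by any rule based on the past, provided that extra points never form more than half of the design. They lie on the lattice of Step 3 and only double the constant in (7). The origin of the design points is otherwise used only in the case $\beta\ge\nu$ of Step 8. So (i) still holds, and so does (ii) for $\beta<\nu$.

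## 4 Application to the comparison of designs

We first compare Theorem 1 with all other methods. A *procedure* is any sequential, possibly randomized rule that stops after $N$ evaluations and returns a set $\hat\Gamma$ and a radius $R$. Its error is $\mathrm{Err}=\mu(\hat\Gamma\Delta\Gamma_f)$. The proofs use the classical method of hidden bumps [3]. Part (i) below is a standard type of bound [7, 12], included for completeness.

**Theorem 2.** *Let $\beta>1$ and $f_0\in\mathcal F(\beta,L)$. There is $c>0$ such that the following holds for every procedure, every $n\ge1$ and every $\alpha\in(0,1)$.*

**(i)** *For some $f\in\mathcal F(\beta,2L)$, we have $\mathbb P_f(N\le n,\ \mathrm{Err}<cn^{-\beta/q})\le1/2$.*

**(ii)** *If $\mathbb P_f(\mathrm{Err}\le R)\ge1-\alpha$ for all $f\in\mathcal F(\beta,2L)$, then*
$$\mathbb P_{f_0}\big(N\le n,\ R<c(\alpha/n)^{(\beta+q)/q}\big)\le3\alpha.$$

**(iii)** *If the procedure is deterministic and $\mathrm{Err}\le R$ for all $f\in\mathcal F(\beta,2L)$, then at $f_0$ the inequality $N\le n$ implies $R\ge cn^{-\beta/q}$.*

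*Proof.* For $M\ge1$, take $M$ disjoint balls $B(y_i,w)\subset D$ centred on the contour of $f_0$, with $w=cM^{-1/q}$. For $J\subset\{1,\dots,M\}$ and a small constant $c$, the function
$$f_J=f_0+cw^\beta\sum_{i\in J}\phi((\cdot-y_i)/w) \tag{18}$$
belongs to $\mathcal F(\beta,2L)$. The gradient of $f_0$ is nearly constant on each ball, with modulus between $c$ and $C$. So each bump adds to the level set a subset of its ball of volume at least $cw^{\beta+q}$. We run the procedure on all these functions with the same internal randomness.

For (i), take $M=2n$. A run on $f_J$ with $N\le n$ leaves at least $n$ balls without an evaluation. Reversing the membership in $J$ of all these balls gives a set $J'$ with the same run, and $J\mapsto J'$ is an involution. The two level sets differ by a volume at least $cnw^{\beta+q}\ge cn^{-\beta/q}$, so one of the two errors is at least half as large. Averaging over $J$ proves (i).

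For (iii), apply the same pairing to $J=\emptyset$ and use the triangle inequality.

For (ii), take $M=\lceil n/\alpha\rceil$. For some $i$, the probability under $f_0$ that $N\le n$ and ball $i$ receives an evaluation is at most $\alpha$. If it receives none, the runs on $f_0$ and $f_{\{i\}}$ coincide. If in addition $2R$ is smaller than the volume added by bump $i$, the bound $\mathrm{Err}\le R$ fails for one of these two functions. This last event has probability at most $2\alpha$. □

By (i), the rate in Theorem 1 is minimax. In (ii) and (iii), $f_0$ may be infinitely smooth. So a procedure that is honest at smoothness $\beta$ cannot adapt to any smoothness above $\beta+d-1$. For $\nu\ge(d+1)/2$, the interval $(\beta_-,\beta_+)$ therefore has the greatest possible length. In dimension two, for example, it is $(1,2)$ for $\nu=3/2$ and $(2,3)$ for $\nu=5/2$.

The threshold for coverage is sharp as well. At a smooth $f_0$, our deviation attains the rate of every exponent below $\beta_+$. By (ii), no constant multiple of it can then be honest at a smoothness $1<\beta<\nu-q/2$. By (iii), an honest deterministic procedure cannot adapt at all. This applies to SUR with a deterministic initial design, whatever radius is reported.

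We now turn to space-filling designs, where randomness alone does not help. The fill distance of $X_n$ is $\delta_n=\sup_{x\in D}\operatorname{dist}(x,X_n)$.

**Theorem 3.** *Let $d\ge2$ and $\nu>1$. Let $X_n$ be deterministic or random designs of $n$ points that do not depend on $f$, with $\delta_n\le C_0(\log n/n)^{1/d}$ with probability tending to one. There are $L,c>0$ and functions $f_n\in\mathcal F(\beta_+,L)$ with $\|f_n\|\le L$ such that, for large $n$,*
$$\mathbb P_{f_n}\Big(\mathrm{Err}_n\ge c\,n^{1/(2d)}(\log n)^{-\nu/d}\,\mathrm{Dev}_n\Big)\ge1/3.$$

This covers Sobol' sequences and independent uniform points. Uniform coverage thus fails for them on a class where Theorem 1(i) guarantees it for the adaptive design.

*Proof.* Let $x_0$ be the centre of $D$, and let $\chi$ be a smooth compactly supported function equal to $1$ on $D$. Take $f_0=\chi\cdot(T+a^2-|\cdot-x_0|^2)$ with $a\in[1/4,1/3]$, and $w=\varepsilon n^{-1/d}$.

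Averaging over disjoint shells, we can choose $a$ so that the shell $\big||x-x_0|-a\big|<w$ contains on average at most $Anw=A\varepsilon^dw^{-q}$ design points. Place $M$ disjoint balls of radius $w$ on its middle sphere, with $w^{-q}/A\le M\le Aw^{-q}$. For a small constant $\varepsilon$, Markov's inequality shows that half of these balls contain no design point with probability at least $0.9$.

Use (18) with $\beta=\beta_+$. The pairing argument of Theorem 2 gives a set $J$ such that $f_n=f_J$ has $\mathrm{Err}_n\ge cw^{\beta_+}$ with probability at least $0.45$. By Property 2(iii), $\|f_n\|^2\le C+CMw^{2\beta_+-2\nu}\le C$. Hence $\hat\sigma_n\le Cn^{-1/2}$.

Let $g\in H$ vanish on $X_n$, and let $Q\subset D$ be a cube whose side is a large constant multiple of $\delta_n$. Markov's inequality for polynomials gives $[\Pi_Qg]_Q\le A\max_{X_n\cap Q}|\Pi_Qg|$. With Property 2(i), this yields $|g|+\delta_n|\nabla g|\le A\delta_n^\nu\|g\|$ on $D$. In particular, $s_n\le A\delta_n^\nu$.

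Taking $g=f_n-m_n$ shows that $m_n-f_0$ is $o(1)$ in $C^1(D)$ whenever the bound on $\delta_n$ holds. Integrating along rays from $x_0$ then gives $\mu\{|m_n-T|\le t\}\le Ct$ for all $t>0$. By Property 1, $\mathrm{Dev}_n\le Cn^{-1/2}\delta_n^\nu$. The result follows from $\frac12-\frac{\beta_+-\nu}d=\frac1{2d}$. □

## 5 Conclusion

For regular level sets in dimension at least two, the validity of the Vorob'ev deviation on a deterministic function depends on the design. Under space-filling designs, a Matérn model with maximum likelihood variance can understate its error by a power of $n$. Under the design of Definition 3, the same model gives an honest error bound for $\beta>\beta_-$, and this bound attains the minimax rate for $\beta_-<\beta<\beta_+$. When $\nu\ge(d+1)/2$, no procedure can do both on a longer interval.

These results are asymptotic. We have not evaluated $K$, and the stage from which the bound becomes reliable depends on $\beta$ and $L$. We have not treated contours that reach $\partial D$ or contain critical points, nor the estimation of the range and smoothness parameters. It would also be useful to know whether the simpler rule of drawing each point with density proportional to $\min(p_n,1-p_n)$, combined with some exploration, has the same guarantees.
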